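# Tree Tensor Network Reservoirs: Stability Indicators and Their Common Threshold from a Single Covariance Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasaki, Chen and Sogabe showed that three indicators of a random tree tensor network reservoir share the threshold $\sigma_T=\sqrt2$ as the tree size $n$ grows. The indicators are the output variance, an expected contraction rate $C$, and the Gaussian mean-field value of the mean-square state. We give a short, self-contained proof for their model, which uses sine–cosine encoding, sigmoid activation, and independent centered tensor elements of variance $\sigma_T^2$ divided by the product of the incoming leg dimensions. One count of orthogonal monomials gives the covariance of the output at two states. The Jacobian statistics and the contraction bound both follow from this covariance, with no recursion over layers. For one update of two fixed states, the argument improves the contraction constant from $C$ to $C/\sqrt n$. It applies to every binary tree and does not require Gaussian elements. As in the original work, the results concern averaged indicators and do not establish the echo state property of an individual reservoir.

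## 1. Introduction

Reservoir computing (RC) processes a time series with a fixed random dynamical system and trains only a readout [1, 2]. The scale of the random couplings affects whether the system forgets its initial state, so explicit stability indicators are useful when choosing that scale. Contraction estimates [1] and mean-field theory [3] are two standard sources of such indicators.

Tensor networks entered RC through the matrix product state (MPS) reservoir of Sato et al. [4]. Sasaki, Chen and Sogabe [5] then introduced reservoirs built from tree tensor networks (TTNs). Their main theoretical result gives closed forms for the output variance and an expected contraction rate. It also shows that these two quantities and a mean-field order parameter have the same asymptotic threshold, $\sigma_T=\sqrt2$. Their derivation, the only one we know of, propagates covariances through the layers twice, first for the output and then for its Jacobian. The inequality that converts the Jacobian variance into a contraction rate is stated there without a derivation, with a reference to [4] for the method.

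Second moments of random tensor networks are also well studied outside RC. Rakhshan and Rabusseau [6] proved that a suitably normalized random MPS preserves squared norms in expectation, a property called isotropy; see [7] for recent developments and [8] for tree-shaped sketches. Guo and Draper [9] expanded random MPSs over bond configurations, and Wesel and Batselier [10] obtained product kernels in the Gaussian-process limit of tensor network models. Our starting identity is the tree version of this known isotropy. We prove it in full and do not claim it as a new principle. We also use an elementary form of the parameter-shift rule for quantum circuits [11].

Here we show that these two ideas replace both layer recursions and also supply the contraction inequality. The argument has three parts.

- **Output and Jacobian statistics:** one count gives the two-point covariance of the output. Each column of the Jacobian is a multiple of the output at a shifted state, so it needs no separate calculation.
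- **Expected contraction:** the same covariance gives the mean-square distance between the outputs at two fixed states exactly. This yields the one-step bound of [5], with a smaller constant.
- **Common threshold:** all three indicators are increasing functions of the output variance, so one formula locates all three thresholds.

Section 2 defines the model and the indicators, and Section 3 states the results. Section 4 compares the two proofs and describes the scope of the statements, and Section 5 concludes. The complete proofs are in Appendices A–C.

## 2. Methods

### 2.1. Tree Tensor Network Reservoir Computing

The reservoir of [5] has $N_x$ coordinates, divided among $M$ independent trees. We describe one tree and write $n=N_x/M\ge2$ for its size, which is denoted $\tilde N_x$ in [5].

Take a rooted binary tree with $n$ leaves. Each of its $n-1$ branching vertices carries a tensor $T^\gamma_{\alpha\beta}$ with two incoming legs $\alpha,\beta$ and one outgoing leg $\gamma$. The network has $n$ physical legs of dimension $2$, one output leg of dimension $n$, and $n-2$ internal bonds of arbitrary finite dimensions. All tensor elements are real and independent, with

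$$
\langle T^\gamma_{\alpha\beta}\rangle_T=0,\qquad
\langle (T^\gamma_{\alpha\beta})^2\rangle_T=\frac{\sigma_T^2}{d_\alpha d_\beta}. \tag{1}
$$

Here $\sigma_T>0$, the numbers $d_\alpha,d_\beta$ are the dimensions of the incoming legs, and $\langle\cdot\rangle_T$ is the average over the tensors. The setting of [5] is the case of Gaussian elements on a balanced tree with $n$ a power of two.

Contracting the internal bonds gives an $n\times2^n$ matrix $\Psi=(\Psi^\gamma_{i_1\dots i_n})$. A state $\boldsymbol x$ is encoded by the feature map of Stoudenmire and Schwab [12],

$$
\Phi(\boldsymbol x)=\phi(x_1)\otimes\cdots\otimes\phi(x_n),\qquad
\phi(x)=\Bigl(\cos\frac{\pi x}{2},\ \sin\frac{\pi x}{2}\Bigr). \tag{2}
$$

The TTN output and the state update under an input $\boldsymbol u$ are

$$
\boldsymbol g(\boldsymbol x)=\Psi\,\Phi(\boldsymbol x),\qquad
\boldsymbol r(\boldsymbol x,\boldsymbol u)=f\bigl(\boldsymbol g(\boldsymbol x)+W_{\rm in}\boldsymbol u\bigr), \tag{3}
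$$

where $f(a)=1/(1+e^{-a})$ acts on each component. The input matrix $W_{\rm in}$ is independent of the tensors and is held fixed. Reservoir states lie in $[0,1]^n$, but (3) defines $\boldsymbol g$ on all of $\mathbb R^n$. For $M>1$, each tree updates its own block and the blocks are concatenated.

Norms are Euclidean. A state or input is called *fixed* if it does not depend on the tensors.

### 2.2. Theoretical analyses

Let $J_{\gamma\mu}=\partial g_\gamma/\partial x_\mu$. Following [5], define the output variance, the Jacobian variance and the expected contraction rate by

$$
V_g=\langle g_\gamma(\boldsymbol x)^2\rangle_T,\qquad
V_J=\langle J_{\gamma\mu}(\boldsymbol x)^2\rangle_T,\qquad
C=\frac n4\sqrt{V_J}. \tag{4}
$$

We will see that these do not depend on $\boldsymbol x$, $\gamma$ or $\mu$. The mean-field theory of [5] drops the input and replaces $g_\gamma$ by a Gaussian of the same variance. Its order parameter is

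$$
q_x=Q(V_g),\qquad Q(v)=\mathbb E\bigl[f(\sqrt v\,Z)^2\bigr],\qquad Z\sim\mathcal N(0,1). \tag{5}
$$

We evaluate all of these quantities from the covariance identity

$$
\langle g_\gamma(\boldsymbol x)\,g_\eta(\boldsymbol y)\rangle_T
=\delta_{\gamma\eta}\,\frac{\sigma_T^{2(n-1)}}{2^n}\prod_{j=1}^n\cos\frac{\pi(x_j-y_j)}{2}, \tag{6}
$$

which holds for all fixed $\boldsymbol x,\boldsymbol y\in\mathbb R^n$ and is proved in Appendix A.1.

## 3. Results

### 3.1. Theoretical Metrics

The following theorem collects the moment formulas, the contraction bound and the asymptotic threshold of [5]. The contraction bound is stated in a stronger form.

**Theorem.** *For the model (1)–(3), the following statements hold.*

**(a) Moments.** *At every fixed state, $\boldsymbol g$ and $J$ have mean zero, and*

$$
\langle g_\gamma g_\eta\rangle_T=\delta_{\gamma\eta}V_g,\qquad
\langle J_{\gamma\mu}J_{\eta\nu}\rangle_T=\delta_{\gamma\eta}\delta_{\mu\nu}V_J, \tag{7}
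$$

*where*

$$
V_g=\frac12\Bigl(\frac{\sigma_T^2}{2}\Bigr)^{n-1},\qquad
V_J=\frac{\pi^2}{4}V_g. \tag{8}
$$

*Consequently*

$$
C=\frac{\pi n}{8}\sqrt{V_g}=\frac{\pi n}{8\sqrt2}\Bigl(\frac{\sigma_T}{\sqrt2}\Bigr)^{n-1}. \tag{9}
$$

**(b) Expected contraction.** *For fixed $\boldsymbol x,\boldsymbol y\in[0,1]^n$ and any fixed input $\boldsymbol u$, put $\Delta=\|\boldsymbol r(\boldsymbol x,\boldsymbol u)-\boldsymbol r(\boldsymbol y,\boldsymbol u)\|$. Then*

$$
\langle\Delta\rangle_T\le\langle\Delta^2\rangle_T^{1/2}
\le\frac{C}{\sqrt n}\,\|\boldsymbol x-\boldsymbol y\|
\le C\,\|\boldsymbol x-\boldsymbol y\|. \tag{10}
$$

*The same inequalities, with the same constants, hold for the concatenated state of $M$ trees. In particular, $C<1$ implies one-step contraction in expectation.*

**(c) Common threshold.** *For fixed $\sigma_T$, as $n\to\infty$,*

$$
(V_g,\ C,\ q_x)\longrightarrow
\begin{cases}
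(0,\ 0,\ 1/4), & \sigma_T<\sqrt2,\\
(\infty,\ \infty,\ 1/2), & \sigma_T>\sqrt2.
\end{cases} \tag{11}
$$

*Fix any levels $v_0>0$ and $q_0\in(1/4,1/2)$. For each $n$, each of the equations $V_g=v_0$, $C=1$ and $q_x=q_0$ has a unique solution $\sigma_T>0$. All three solutions tend to $\sqrt2$ as $n\to\infty$, and the second is*

$$
\sigma_T^{(C=1)}=\sqrt2\,\Bigl(\frac{8\sqrt2}{\pi n}\Bigr)^{1/(n-1)}. \tag{12}
$$

Parts (a), (b) and (c) are proved in Appendices A, B and C.1, respectively. With $n=N_x/M$, the formulas for $V_g$, $C$ and $\sigma_T^{(C=1)}$ are equations (26)–(28) of [5]. At finite $n$ the mean-field transition is a smooth crossover, and part (c) covers every choice of the level used to locate it.

### 3.2. Scaling near criticality

The near-critical expansion of [5] also follows from (8). Put $\epsilon=(n-1)(2-\sigma_T^2)/2$ and $k=Z/(2\sqrt2)$. As $\epsilon\downarrow0$,

$$
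q_x=\frac14+\frac14\,\mathbb E\bigl[\tanh^2k\bigr]
-\frac{\epsilon}{4}\,\mathbb E\Bigl[\frac{k\tanh k}{\cosh^2k}\Bigr]+O(\epsilon^2), \tag{13}
$$

with an error constant independent of $n$. The proof is in Appendix C.2.

## 4. Discussion

### 4.1. Comparison with the layer-by-layer derivation

| Step | Derivation in [5] | Present proof |
|---|---|---|
| Output variance | Subtree decomposition, covariance recursion, base case, and solution of a quadratic recurrence (Appendix F.1) | One count of orthogonal monomials |
| Jacobian variance | A second decomposition, recursion and base case, and a recurrence driven by the first solution (Appendix F.2) | Equation (6) at a shifted state |
| Correlations between Jacobian columns | A separate index sum (Appendix E) | Equation (6) at two shifted states |
| Contraction | Jacobian bound with constant $C$, stated without derivation (Appendix A) | Equation (6) and two scalar inequalities, with constant $C/\sqrt n$ |

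The saving comes from computing the covariance at two states. The variance at one state does not determine derivatives or distances, so each of those needs a further argument. The two-point covariance determines both.

The improved constant is anticipated in Appendix E of [5]. There, linearization and an assumption of joint Gaussianity give an approximate mean-field rate $\rho=(nV_J\langle f'^2\rangle_T)^{1/2}$, which is at most $C/\sqrt n$. Inequality (10) shows that $C/\sqrt n$ is a rigorous bound for any two fixed reservoir states and any bond dimensions.

### 4.2. Origin of the threshold and scope of the results

In (6), each tensor contributes a factor $\sigma_T^2$, each physical leg contributes $1/2$, and the internal dimensions cancel. There are $n-1$ tensors and $n$ physical legs, so the exponential factors balance at $\sigma_T^2=2$. The shape of the tree plays no role. Under the normalization (1), even a chain-shaped tree has the same three indicators.

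Two restrictions are shared with [5]. First, (10) concerns fixed states. After one update the states depend on the tensors, so the bound cannot simply be iterated to prove the echo state property. Second, $q_x$ is defined by the Gaussian integral (5). We do not assert that it equals the stationary mean square of a driven reservoir with finite bond dimensions.

## 5. Conclusion

The moment formulas, the one-step expected contraction bound and the common threshold $\sqrt2$ of the TTN reservoir indicators all follow from the covariance identity (6). The proof uses no layer recursion, improves the contraction constant by a factor $\sqrt n$, and needs only independence and the two moments in (1). Controlling whole trajectories of a single realization would require a further argument.

## Appendix A. Statistical Properties of the TTN Function and Its Jacobian

### A.1. The covariance identity

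A *configuration* $s$ assigns an index value to every leg of the network, including the internal bonds. It selects one element from each tensor. Let $T_s$ be the product of these $n-1$ elements. By independence, $\langle T_s\rangle_T=0$.

Two different configurations select different elements from at least one tensor. The average $\langle T_sT_{s'}\rangle_T$ factorizes over the tensors, and that tensor contributes zero. Moreover, every leg other than the output is an incoming leg of exactly one tensor. If $D$ is the product of the internal bond dimensions, (1) therefore gives

$$
\langle T_sT_{s'}\rangle_T=\delta_{ss'}\,\frac{\sigma_T^{2(n-1)}}{2^nD}.
$$

Each entry of $\Psi$ is the sum of $T_s$ over the $D$ configurations with the given external indices, and different entries use disjoint sets of configurations. Hence the entries of $\Psi$ are centered and uncorrelated, with common variance $\sigma_T^{2(n-1)}/2^n$. It follows that $\boldsymbol g=\Psi\Phi$ is centered and

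$$
\langle g_\gamma(\boldsymbol x)g_\eta(\boldsymbol y)\rangle_T
=\delta_{\gamma\eta}\,\frac{\sigma_T^{2(n-1)}}{2^n}\;\Phi(\boldsymbol x)\cdot\Phi(\boldsymbol y).
$$

Since $\phi(x)\cdot\phi(y)=\cos\frac{\pi(x-y)}2$, this is (6). Taking $\boldsymbol y=\boldsymbol x$ gives the statements about $\boldsymbol g$ in part (a).

### A.2. The Jacobian

We have $\phi'(x)=\frac\pi2\phi(x+1)$, and $\boldsymbol g$ is linear in each factor $\phi(x_\mu)$. With $\boldsymbol e_\mu$ the $\mu$-th unit vector, this gives

$$
J_{\gamma\mu}(\boldsymbol x)=\frac\pi2\,g_\gamma(\boldsymbol x+\boldsymbol e_\mu).
$$

Thus $J$ is centered. Apply (6) at $\boldsymbol x+\boldsymbol e_\mu$ and $\boldsymbol x+\boldsymbol e_\nu$. The product of cosines equals $1$ if $\mu=\nu$, and otherwise contains the factor $\cos\frac\pi2=0$. Hence $\langle J_{\gamma\mu}J_{\eta\nu}\rangle_T=\delta_{\gamma\eta}\delta_{\mu\nu}\frac{\pi^2}{4}V_g$. Substitution into (4) gives (9) and completes part (a). ∎

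## Appendix B. Expected Contraction

Put $\theta_j=\frac\pi2(x_j-y_j)$, so that $\cos\theta_j\in[0,1]$. We use the union bound $1-\prod_jc_j\le\sum_j(1-c_j)$ for $c_j\in[0,1]$, together with $1-\cos\theta\le\theta^2/2$. Expanding the square and applying (6),

$$
\bigl\langle\|\boldsymbol g(\boldsymbol x)-\boldsymbol g(\boldsymbol y)\|^2\bigr\rangle_T
=2nV_g\Bigl(1-\prod_j\cos\theta_j\Bigr)
\le nV_g\sum_j\theta_j^2
=nV_J\,\|\boldsymbol x-\boldsymbol y\|^2 .
$$

The sigmoid satisfies $0<f'=f(1-f)\le\frac14$, and the two updates have the same input term. Therefore $\Delta\le\frac14\|\boldsymbol g(\boldsymbol x)-\boldsymbol g(\boldsymbol y)\|$, and

$$
\langle\Delta^2\rangle_T\le\frac{nV_J}{16}\,\|\boldsymbol x-\boldsymbol y\|^2
=\frac{C^2}{n}\,\|\boldsymbol x-\boldsymbol y\|^2 .
$$

For $M$ trees, sum this inequality over the blocks. In either case the first inequality in (10) is Cauchy–Schwarz. This proves part (b). ∎

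## Appendix C. Threshold and Scaling Analysis

### C.1. The common threshold

Since $f(a)=\frac12\bigl(1+\tanh\frac a2\bigr)$ and $Z$ is symmetric,

$$
Q(v)=\frac14+\frac14\,\mathbb E\Bigl[\tanh^2\frac{\sqrt v\,Z}{2}\Bigr]. \tag{C.1}
$$

For $Z\ne0$, the integrand increases strictly from $0$ to $1$ as $v$ runs from $0$ to $\infty$. By bounded convergence, $Q$ is a continuous increasing bijection from $(0,\infty)$ onto $(1/4,1/2)$. The limits (11) now follow from (8) and (9).

By (8), the equation $V_g=v$ has the unique positive solution

$$
\sigma_T=\sqrt2\,(2v)^{1/(2n-2)}.
$$

The three equations in part (c) correspond to $v=v_0$, $v=64/(\pi n)^2$ and $v=Q^{-1}(q_0)$. In each case $\log(2v)=o(n)$, so the solution tends to $\sqrt2$. The second choice gives (12). This proves part (c). ∎

### C.2. The near-critical expansion

By (8), $2V_g=\bigl(1-\frac{\epsilon}{n-1}\bigr)^{n-1}$. For $0\le\epsilon<1$, this lies between $1-\epsilon$ and $e^{-\epsilon}$. Hence $V_g=\frac12-\frac\epsilon2+O(\epsilon^2)$ uniformly in $n$.

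The function $Q$ does not depend on $n$. It is smooth on $(0,\infty)$, being the integral of a bounded function against the Gaussian density of variance $v$. Taylor's theorem gives

$$
q_x=Q(\tfrac12)-\tfrac\epsilon2\,Q'(\tfrac12)+O(\epsilon^2).
$$

From (C.1), $Q(\frac12)=\frac14+\frac14\mathbb E[\tanh^2k]$ and $Q'(\frac12)=\frac12\mathbb E[k\tanh k/\cosh^2k]$, which proves (13). ∎
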